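\documentclass[onecolumn,amsmath,amssymb,pre]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A cube-root law limits growth rate inference from a single lineage histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The growth rate of a cell population can be estimated from the durations of $M$ lineages of $\ell$ divisions, or from their division counts at time $\ell$. The standard estimators freeze, as in the Random Energy Model, unless $\ln M$ is at least of order $\ell$. We determine how far any estimator based on one such histogram can improve on this. We assume hidden Markov phenotypes whose transition kernel lies between two multiples of a fixed distribution, and generation times with bounded density and second moment. In both ensembles, the worst-case error can be made to vanish as $\ell\to\infty$ if and only if $\ln M\gg\ell^{1/3}$. For independent generation times and $\ell^{1/3}\ll\ln M\ll\ell$, the optimal error is $\exp[-\Theta((\ln M)^{3/2}/\ell^{1/2})]$. Allowing correlations and an unknown initial distribution adds a term of order $1/\ell$. The upper bounds come from an explicit extrapolation out of the high-temperature phase. The threshold depends on the rarest slow cells. For independent generation times whose density is at most twice a given lognormal density, it remains $\ell^{1/3}$. If the lognormal is replaced by a bounded gamma density, it drops to $\ln\ell$.
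\end{abstract}

\maketitle

\section{Introduction}

Fitness assays measure how fast a population grows, while single-cell experiments follow individual lineages. Large deviation theory links the two \cite{levien,pigolotti}. If $T_n$ is the time a lineage takes to complete $n$ divisions, the long-term population growth rate $\Lambda$ solves
\begin{equation}\label{eq:def}
g(\Lambda)=\frac12,\qquad g(\lambda)=\lim_{n\to\infty}\E[e^{-\lambda T_n}]^{1/n}.
\end{equation}
For independent generation times, this is the Euler--Lotka equation.

There are two standard ways to estimate $\Lambda$ from $M$ lineages. The fixed-divisions ensemble (FDE) records $T_n$ for each lineage \cite{pigolotti}. The fixed-time ensemble (FTE) records the number $N_t$ of divisions up to time $t$ \cite{levien}. With $\langle\cdot\rangle_M$ denoting the sample average, the estimators solve
\begin{equation}\label{eq:std}
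\big\langle 2^ne^{-\hat\Lambda T_n}\big\rangle_M=1
\qquad\text{and}\qquad
\big\langle 2^{N_t}e^{-\hat\Lambda t}\big\rangle_M=1 .
\end{equation}
Each uses one number per lineage, that is, a single histogram. We write $\ell$ for the lineage length, which is $n$ in the FDE and $t$ in the FTE.

GrandPre, Levien and Amir \cite{source} split the bias of these estimators into a finite-time part of order $1/\ell$ and a nonlinear averaging part. They explained the latter through the Random Energy Model (REM) \cite{derrida}. Once $\alpha=\sqrt{2\ell/\log_2M}$ exceeds a critical value, a few lineages dominate Eq.~\eqref{eq:std} and the estimates drift toward $\ln2$ divided by the mean generation time. Avoiding this frozen phase takes exponentially many lineages. The same barrier is known for other exponential averages \cite{benarous,palassini,suarez,rohwer}. A formula based on two cumulants avoids it, but can be wrong for non-Gaussian generation times \cite{source}. These results concern particular estimators, and they leave open whether a frozen histogram still determines $\Lambda$.

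In this paper, we answer this question for the Markov models defined in Sec.~\ref{sec:setup}, which have uniformly positive kernels and generation times with bounded density and second moment. Consistent estimation from one histogram is possible exactly when $\ln M\gg\ell^{1/3}$, so it extends far into the frozen phase. When $\ell$ is chosen optimally, the best worst-case error is of order $(\ln\ln M)^2/(\ln M)^3$. The estimators in Eq.~\eqref{eq:std} cannot do better than order $1/\ln M$. The closest result we know is the cube-root law for noisy population recovery, a linear problem in learning theory \cite{psw,dos}. We discuss it, and the origins of our tools, in Appendix~\ref{app:other}.

Section~\ref{sec:setup} states the main result. Section~\ref{sec:ft} treats the error due to finite duration, and Sec.~\ref{sec:rem} treats the error due to finite $M$. In Sec.~\ref{sec:appl}, we apply the bounds to common generation time distributions.

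\section{Dual ensembles and minimax error}\label{sec:setup}

\subsection{Models}

As in Ref.~\cite{source}, the phenotypes $x_1,x_2,\dots$ along a lineage form a Markov chain with kernel $h$, and the generation times are $\tau_j=\tau(x_j)>0$. Let $\rho_1$ be the law of $x_1$. We set $T_n=\tau_1+\dots+\tau_n$ and $N_t=\max\{n\ge0:T_n\le t\}$, and we define $\Lambda$ by Eq.~\eqref{eq:def}.

Fix a unit of time and a number $K\ge6$. The class $\mathcal P_K$ consists of all models for which there is a probability measure $\rho$ with
\begin{equation}\label{eq:class}
K^{-1}\rho\le h(\cdot\,|x)\le K\rho\quad\text{for all }x,\qquad \rho_1\le K\rho,
\end{equation}
and under which $\tau$ has density at most $K$ and second moment at most $K$. An estimator knows $K$, but not the phenotype space, $h$, $\rho$, $\rho_1$ or $\tau(\cdot)$. The subclass $\mathcal I_K$ of independent generation times has $h(\cdot\,|x)=\rho_1=\rho$.

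Given the past, each $\tau_j$ has density and mean at most $K^2$. Hence $e^{-K^2\lambda}\le g(\lambda)\le K^2/\lambda$, and
\[
\Lambda\in I=[\Lambda_{\min},\Lambda_{\max}],\qquad \Lambda_{\min}=K^{-2}\ln2,\quad \Lambda_{\max}=2K^2 .
\]
Appendix~\ref{app:spec} shows that $g$ exists, extends analytically, and satisfies $g'\le-c$ on $I$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

\subsection{Error decomposition}

The minimax error over a class $\mathcal C$ of models is
\begin{equation}
\varepsilon^*(\mathcal C)=\inf_{\hat\Lambda}\ \sup_{\mathcal C}\sqrt{\E[(\hat\Lambda-\Lambda)^2]}.
\end{equation}
The infimum is over all functions of $M$ independent copies of $T_n$ in the FDE, or of $N_t$ in the FTE. The error is governed by
\begin{equation}
S=\frac{(\ln M)^{3/2}}{\ell^{1/2}}=\frac{\sqrt{2\ln2}}{\alpha}\,\ln M .
\end{equation}

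\begin{theorem}\label{thm:main}
There are $c,C,\ell_0>0$, depending only on $K$, such that in either ensemble, for $\ell\ge\ell_0$ and $\ln M\le c\ell$,
\begin{align}
c\,(\ell^{-1}+e^{-CS})&\le\varepsilon^*(\mathcal P_K)\le C\,(\ell^{-1}+e^{-cS}),\label{eq:markov}\\
c\,e^{-CS}&\le\varepsilon^*(\mathcal I_K)\le C\,e^{-cS}.\label{eq:iid}
\end{align}
The bound $\varepsilon^*(\mathcal P_K)\ge c/\ell$ holds for every $M$.
\end{theorem}

The two terms in Eq.~\eqref{eq:markov} are the counterparts, for the best estimator, of the two biases in Ref.~\cite{source}. The second is $M^{-\Theta(1/\alpha)}$, so it decays as a power of $M$ at any fixed $\alpha$, however large.

\begin{corollary}\label{cor}
In either ensemble, as $\ell\to\infty$, each of $\varepsilon^*(\mathcal P_K)$ and $\varepsilon^*(\mathcal I_K)$ tends to zero if and only if $\ln M/\ell^{1/3}\to\infty$. For all large $M$,
\begin{equation}
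c\,\frac{(\ln\ln M)^2}{(\ln M)^3}\le\inf_{\ell\ge\ell_0}\varepsilon^*(\mathcal P_K)\le C\,\frac{(\ln\ln M)^2}{(\ln M)^3}.
\end{equation}
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} because $\varepsilon^*$ is nonincreasing in $M$. For the second, let $L=\ln M$ and write $\ell=\gamma L^3/(\ln L)^2$, so that $S=\gamma^{-1/2}\ln L$. A small constant $\gamma$ gives $e^{-cS}\le L^{-3}$, which proves the upper bound. If $\gamma\le C^2$, the term $c/\ell$ gives the lower bound. If $\gamma>C^2$, then $e^{-CS}\ge1/L$.
\end{proof}

\section{Finite duration error}\label{sec:ft}

We first prove that $\varepsilon^*(\mathcal P_K)\ge c/\ell$ for every $M$. Let $\sigma_1,\sigma_2,\dots$ be independent with density $3(1+\tau)^{-4}$ on $(0,\infty)$, whose second moment is $1$. Consider the model
\[
\tau_1=\sigma_1+\tfrac12,\qquad \tau_j=\sigma_j\quad(j\ge2).
\]
It belongs to $\mathcal P_6$, because the shift multiplies the density by at most $(3/2)^4<6$. Let $g_0$ be the Laplace transform of $\sigma_1$. The growth rate $\Lambda_0$ of this model solves $g_0(\Lambda_0)=1/2$.

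In the FDE, compare it with the model $\tau_j=\sigma_j+1/(2n)$. This gives the same $T_n$. Its growth rate solves $g_0(\Lambda)=e^{\Lambda/2n}/2$, and so differs from $\Lambda_0$ by at least $c/n$. In the FTE, compare it with $\tau_j=\sigma_jt/(t-\frac12)$. This gives the same $N_t$, and its growth rate is $\Lambda_0(1-1/(2t))$. Both alternatives belong to $\mathcal I_6$ when $\ell\ge1$. No estimator can separate two models that generate the same data, and the bound follows.

This example uses the freedom in the initial distribution. It does not conflict with the finite-size scaling of Ref.~\cite{source}, which compares several lineage lengths.

Within $\mathcal I_K$ the obstruction disappears. The standard FDE estimator has no finite-time bias there, whereas the standard FTE estimator generally does \cite{source}. We will remove that bias, using one histogram, by replacing $s^{N_t}$ with the harmonic sum $\sum_{j=1}^{N_t}s^j/j$. The mean of this sum contains no unknown prefactor (Appendix~\ref{app:small}).

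\section{Sampling error beyond the Random Energy Model transition}\label{sec:rem}

\subsection{Freezing of the standard estimators}

For comparison, we record a rigorous form of the freezing described in Ref.~\cite{source}. Fix any model in $\mathcal I_K$, with mean generation time $\tau_0$. Jensen's inequality is strict, so there is $\tau'<\tau_0$ with $\ln2/\tau'<\Lambda$. By the Chernoff bound, the events $T_n\le n\tau'$ and $N_t\ge t/\tau'$ have probability at most $e^{-c'\ell}$ for some $c'>0$. If $\ln M\le c'\ell/2$, then with high probability no lineage is this fast, and both estimators in Eq.~\eqref{eq:std} are at most $\ln2/\tau'$. They therefore need $\ell=O(\ln M)$. By Sec.~\ref{sec:ft}, their worst-case error over $\mathcal P_K$ is at least $c/\ln M$ for large $M$, whatever $\ell\ge\ell_0$ is chosen.

\subsection{Extrapolation from the high-temperature phase}\label{sec:upper}

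In the REM analogy, the argument $\lambda$ of $g$ acts as an inverse temperature. Even when the histogram is frozen at $\lambda=\Lambda$, it is self-averaging for small $\lambda$. There we estimate $g(\lambda)$ by the solution $\hat g=\hat g(\lambda)$ of
\begin{subequations}\label{eq:ghat}
\begin{align}
\hat g^{\,n}&=\langle e^{-\lambda T_n}\rangle_M &&\text{(FDE)},\label{eq:ga}\\
\langle\hat g^{-N_t}\rangle_M&=e^{\lambda t} &&\text{(FTE, class $\mathcal P_K$)},\label{eq:gb}\\
\Big\langle\sum_{j=1}^{N_t}\frac{\hat g^{-j}}{j}\Big\rangle_M&=\int_1^{\lambda t}\frac{e^v}{v}\,dv &&\text{(FTE, class $\mathcal I_K$)}.\label{eq:gc}
\end{align}
\end{subequations}
We set $\hat g=0$ if all counts vanish, and replace values above $1$ by $1$. The next lemma is proved in Appendix~\ref{app:small}.

\begin{lemma}\label{lem:small}
There are $\eta,\lambda_1\in(0,1)$ and $\ell_0$, depending only on $K$, with the following property. In each case of Eq.~\eqref{eq:ghat} and for $\ell\ge\ell_0$, there is a deterministic analytic function $g_\ell$ on
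\[
R_\ell=\{\tfrac12\ell^{-1/2}<\re\lambda<\Lambda_{\max}+2,\ |\im\lambda|<\eta/2\}
\]
such that $|g_\ell|\le1$ and $|g_\ell-g|\le C/\ell$. For real $\lambda\in[\ell^{-1/2},\lambda_1]$,
\begin{equation}\label{eq:noise}
\E\big[(\hat g(\lambda)-g_\ell(\lambda))^2\big]^{1/2}\le C\ell\,\big(M^{-1/2}e^{C\ell\lambda^2}+e^{-\ell\lambda/2}\big).
\end{equation}
For models in $\mathcal I_K$, with Eq.~\eqref{eq:ga} or \eqref{eq:gc}, one can take $g_\ell=g$.
\end{lemma}

Thus $g_\ell$ is known very precisely when $\lambda$ is a small multiple of $\sqrt{\ln M/\ell}$. We carry this information to $\lambda=\Lambda$ by rational interpolation. For $r>0$ and an integer $k\ge1$, let $\omega_j=jr/k$ and define
\begin{equation}
b(\omega)=\prod_{j=1}^k\frac{\omega-\omega_j}{\omega+\omega_j},\qquad
w_j(\omega)=(-1)^{k-j}\binom kj\binom{k+j}{j}\frac{2\omega\omega_j}{\omega^2-\omega_j^2}\,b(\omega).
\end{equation}

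\begin{lemma}\label{lem:interp}
Let $F$ be analytic on $\re\omega>0$ with $|F|\le1$. For real $\omega\ge2r$,
\[
\Big|F(\omega)-\sum_{j=1}^kw_j(\omega)F(\omega_j)\Big|\le e^{-kr/\omega}.
\]
Moreover, $\sum_j\sup_{\omega\ge2r}|w_j(\omega)|\le2\cdot8^k$.
\end{lemma}

\begin{proof}
By shifting $F$ and taking a limit, we may assume that it is analytic on the closed half-plane. Integrate
\[
\frac{F(\zeta)}{b(\zeta)}\,\frac{2\omega}{\omega^2-\zeta^2}
\]
along the imaginary axis, where $|b|=1$. The integral has modulus at most $2\pi$. Direct calculation gives $1/b'(\omega_j)=(-1)^{k-j}\omega_j\binom kj\binom{k+j}j$, so the residues in the right half-plane add up to $[\sum_jw_j(\omega)F(\omega_j)-F(\omega)]/b(\omega)$. The interpolation error is therefore at most
\[
b(\omega)\le\exp\Big(-\frac2\omega\sum_j\omega_j\Big)\le e^{-kr/\omega}.
\]
The last claim follows from $|w_j(\omega)|\le\frac43\binom kj4^k$.
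\end{proof}

To define the estimator, put $L=\ln M$ and
\[
r=c_1\sqrt{L/\ell},\qquad k=\lceil c_1L/10\rceil,\qquad Q=e^{\pi(\Lambda_{\max}+1)/\eta},
\]
where $c_1\le\Lambda_{\min}/2$ is a small constant. We assume $\ell^{1/3}\le L\le\ell$, since for $S<1$ any estimate in $I$ satisfies the claimed upper bounds. For large $\ell$ we then have $\ell^{-1/2}\le r\le c_1$. The map
\begin{equation}
\lambda(\omega)=r+\frac\eta\pi\ln\frac{1+Q\omega}{1+\omega}
\end{equation}
sends the right half-plane into $R_\ell$, because the fraction ranges over the disc with diameter $(1,Q)$. Its inverse satisfies $c\le\omega(\lambda)\le C$ on $I$, with constants independent of $c_1$. We set
\begin{equation}\label{eq:est}
G(\lambda)=\sum_{j=1}^kw_j(\omega(\lambda))\,\hat g(\lambda(\omega_j)),
\end{equation}
and let $\hat\Lambda$ be the smallest minimizer of $|G-\frac12|$ on $I$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
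The nodes $\lambda(\omega_j)$ lie in $[r,2Qr]$. Choose $c_1$ so small that $\omega(\lambda)\ge2r$ on $I$, the nodes are at most $\lambda_1$, and the exponent $C\ell\lambda^2$ in Eq.~\eqref{eq:noise} is at most $L/4$ at every node. Since $\ell r\ge c_1L$, the error at each node is at most $C\ell e^{-c_1L/2}$.

Apply Lemma~\ref{lem:interp} to $F(\omega)=g_\ell(\lambda(\omega))$. This gives
\[
\E\big[\sup\nolimits_I|G-g_\ell|^2\big]^{1/2}\le e^{-ckr}+C\ell\,8^ke^{-c_1L/2}\le Ce^{-cS}.
\]
Here we used $kr\ge c_1^2S/10$, $8^k\le8e^{c_1L/4}$ and $L\ge\max(S,\ell^{1/3})$. By the definition of $\hat\Lambda$,
\[
c\,|\hat\Lambda-\Lambda|\le|g(\hat\Lambda)-\tfrac12|\le2\sup\nolimits_I|G-g|.
\]
It remains to add $\sup_I|g_\ell-g|$, which is at most $C/\ell$ on $\mathcal P_K$ and zero on $\mathcal I_K$.
\end{proof}

\subsection{Indistinguishable generation time distributions}\label{sec:lower}

We now show that no estimator can extrapolate further. Let $p_0$ be a bounded probability density on $(0,\infty)$ with finite variance. Let $\mathcal N(p_0)$ be the class of independent models with density $p\le2p_0$. It is contained in $\mathcal I_K$ for some $K$, which also fixes $I$. In this subsection, constants depend on $p_0$.

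Write $p_r(\tau)=e^{-r\tau}p_0(\tau)/\int e^{-rs}p_0(s)\,ds$ and $\tilde\nu(\lambda)=\int e^{-\lambda\tau}\nu(\tau)\,d\tau$. The next lemma, proved in Appendix~\ref{app:tv}, says that both ensembles see only the low frequencies of a perturbation $\nu$.

\begin{lemma}\label{lem:tv}
There are $r_0\in(0,1]$, $c$, $C$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$ and $0<r\le r_0$. Let $\nu$ be real, with $\int\nu=0$ and $|\nu|\le p_r/2$. If
\begin{equation}\label{eq:tv}
C\ell^3\Big(\sup_{|u|\le r}|\tilde\nu(iu)|+e^{-c\ell r^2}\Big)\le\frac1{2M},
\end{equation}
then $\varepsilon^*(\mathcal N(p_0))\ge c\min_I|\tilde\nu|$ in either ensemble.
\end{lemma}

Suppose that $p_0$ is positive and nonincreasing on $[\tau_*,\infty)$ for some $\tau_*>0$, and satisfies Krein's condition
\begin{equation}\label{eq:krein}
\int_{\tau_*}^\infty\frac{\ln[1/p_0(\tau)]}{\tau^{3/2}}\,d\tau<\infty .
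\end{equation}
We claim that, for large $\ell$ and $\ln M\le c\ell$,
\begin{equation}\label{eq:lower}
\varepsilon^*(\mathcal N(p_0))\ge ce^{-CS}.
\end{equation}
The density $p_0=3(1+\tau)^{-4}$ qualifies and has $\mathcal N(p_0)\subset\mathcal I_6$. Together with Sec.~\ref{sec:ft}, Eq.~\eqref{eq:lower} thus completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Eq.~\eqref{eq:lower}]
The perturbation is built from the classical transform
\begin{equation}\label{eq:chirp}
\int_0^\infty e^{-\lambda s}\sin(\xi\sqrt s)\,ds=\frac{\sqrt\pi\,\xi}{2\lambda^{3/2}}\,e^{-\xi^2/(4\lambda)},\qquad\re\lambda>0,
\end{equation}
which is extremely small for small positive $\lambda$ but not for $\lambda$ of order one. To fit this oscillation under $p_0$, we first average over its frequency.

The function $\Omega(s)=\ln[p_0(\tau_*)/p_0(s+\tau_*+1)]$ is nonnegative and nondecreasing. By Eq.~\eqref{eq:krein}, $\sum_{j\ge0}2^{-j}\Omega(4^{j+1})<\infty$. For each $j\ge0$, take $\lceil\Omega(4^{j+1})\rceil$ variables uniform on $[0,2e\,2^{-j}]$, all independent, and let $\Xi$ be their total sum. Then $0\le\Xi\le C$. If $4^j\le s<4^{j+1}$, each variable in group $j$ has a characteristic function of modulus at most $1/e$ at $\sqrt s$. Hence $|\E e^{i\Xi\sqrt s}|\le e^{-\Omega(s)}$ for $s\ge1$, and
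\begin{equation}\label{eq:env}
|\E e^{i\Xi\sqrt s}|\le Cp_0(s+\tau_*+1)\qquad\text{for all }s\ge0 .
\end{equation}

For $\xi\ge1$ and $0<r\le1$, define
\[
v(s)=e^{-rs}\,\E\sin\big((\xi+\Xi)\sqrt s\big),\qquad
\nu(\tau)=\delta\,[v(\tau-\tau_*)-v(\tau-\tau_*-1)],
\]
with $v(s)=0$ for $s<0$. Then $\int\nu=0$. Equation~\eqref{eq:env} and the monotonicity of $p_0$ give $|\nu|\le C\delta e^{-r\tau}p_0$. So $|\nu|\le p_r/2$ for a fixed $\delta>0$ that does not depend on $\xi$ or $r$. By Eq.~\eqref{eq:chirp},
\[
\tilde\nu(\lambda)=\delta e^{-\lambda\tau_*}(1-e^{-\lambda})\frac{\sqrt\pi}{2(\lambda+r)^{3/2}}\,
\E\Big[(\xi+\Xi)\exp\Big(-\frac{(\xi+\Xi)^2}{4(\lambda+r)}\Big)\Big].
\]
For $|u|\le r$ we have $\re\,(r+iu)^{-1}\ge1/(2r)$. For $\lambda\in I$, every factor is positive. Consequently,
\begin{equation}
\sup_{|u|\le r}|\tilde\nu(iu)|\le C\xi r^{-3/2}e^{-\xi^2/(8r)},\qquad
\min_I\tilde\nu\ge ce^{-C\xi^2}.
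\end{equation}

Finally, let $L'=\max(\ln M,\ell^{1/3})$, $r=C_2\sqrt{L'/\ell}$ and $\xi^2=16rL'$. Choose $C_2\ge1$ so that $c\ell r^2\ge2L'$ in Eq.~\eqref{eq:tv}. We have $r\le r_0$ when $\ell$ is large and $\ln M/\ell$ is small. The left side of Eq.~\eqref{eq:tv} is then at most $C\ell^4e^{-2L'}$, which is below $1/(2M)$ for large $\ell$. Since $\xi^2=16C_2\max(S,1)$, Lemma~\ref{lem:tv} gives Eq.~\eqref{eq:lower}.
\end{proof}

\section{Application to common generation time distributions}\label{sec:appl}

Generation times are often fitted by lognormal or gamma distributions. Suppose that such a fit $p_0$ is trusted only in the sense that the true density is at most $2p_0$. The two choices then lead to very different requirements on $M$.

\begin{theorem}\label{thm:tails}
Let $p_0$ be a bounded probability density on $(0,\infty)$ with finite variance. The following hold in either ensemble.

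(a) Suppose that $p_0$ is eventually positive and nonincreasing, and satisfies Eq.~\eqref{eq:krein}. Then, with constants depending on $p_0$,
\[
ce^{-CS}\le\varepsilon^*(\mathcal N(p_0))\le Ce^{-cS}\qquad\text{for $\ell\ge\ell_0$ and $\ln M\le c\ell$}.
\]

(b) Suppose that all moments of $p_0$ are finite and that no other law on $[0,\infty)$ has the same moments. Then, as $\ell\to\infty$, $\varepsilon^*(\mathcal N(p_0))\to0$ if and only if $\ln M/\ln\ell\to\infty$.
\end{theorem}

Part (a) combines Eqs.~\eqref{eq:iid} and \eqref{eq:lower}. Part (b) is proved in Appendix~\ref{app:mom}.

Every lognormal density falls under (a), since $\ln(1/p_0)$ grows like $(\ln\tau)^2$. Hardy's criterion states that a law on $[0,\infty)$ is determined by its moments if $\E e^{a\sqrt\tau}<\infty$ for some $a>0$ \cite{lin}. Gamma densities with shape at least one therefore fall under (b). For $p_0\propto e^{-\tau^\beta}$, the threshold for $\ln M$ jumps from $\ell^{1/3}$ when $0<\beta<1/2$ to $\ln\ell$ when $\beta\ge1/2$.

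The growth rate is weighted toward unusually fast lineages, but the cost of inferring it is set by unusually slow cells. These cells add almost nothing to growth. They can, however, cancel the trace that a change in the fast cells would leave in the histogram.

\section{Conclusions}

For models in $\mathcal P_K$, the REM transition marks the failure of the standard estimators, while the histogram itself determines $\Lambda$ as long as $\ell\ll(\ln M)^3$. The two ensembles obey the same bounds, so neither has a better threshold.

The lower bounds concern one histogram at one lineage length. If intermediate division times are recorded, lineages can be cut into shorter blocks and these bounds no longer apply. The class $\mathcal P_K$ excludes the Gaussian autoregressive model of Ref.~\cite{source}, for which two cumulants already determine $\Lambda$. The constants in our upper and lower exponents differ, and we make no claim about the sample sizes of current experiments. Finding the sharp constant would be a natural next step.

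\appendix

\section{Spectral estimates for the lineage process}\label{app:spec}

Let $Z_n(\lambda)=\E e^{-\lambda T_n}$. We write $\rho(f)=\int f\,d\rho$.

\begin{lemma}\label{lem:spec}
There are $\eta,\theta\in(0,1)$ such that, for every model in $\mathcal P_K$, there are analytic functions $g$ and $B$ on $R=\{0<\re\lambda<\Lambda_{\max}+3,\ |\im\lambda|<\eta\}$ with
\begin{equation}\label{eq:spec}
|Z_n-Bg^n|\le C\theta^n|g|^n .
\end{equation}
They are real on the real axis, and $g(0+)=1$. On $R$,
\[
|g|\le1,\qquad |g'|,|g''|,|B|\le C,\qquad \re g,\ \re(-g'),\ \re B\ge c .
\]
For models in $\mathcal I_K$, $Z_n=g^n$ and $B=1$.
\end{lemma}

\begin{proof}
On bounded measurable functions, let $\cL_\lambda f(x)=\int h(dy|x)e^{-\lambda\tau(y)}f(y)$. Then $Z_n=\rho_1(e^{-\lambda\tau}\cL_\lambda^{n-1}1)$. The family $\cL_\lambda$ is analytic for $\re\lambda>0$ and continuous up to the imaginary axis. It satisfies $\|\cL_\lambda\|\le1$ and $\|\cL_\lambda'\|,\|\cL_\lambda''\|\le K^2$.

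For real $a\in[0,\Lambda_{\max}+3]$, the kernel of $\cL_a$ lies between $K^{-1}$ and $K$ times the measure $e^{-a\tau}\rho$, whose mass is at least $c$. For such a kernel, Birkhoff's theorem \cite{birkhoff} gives an eigenvalue $g(a)\ge c$, an eigenfunction $1\le f_a\le K^2$, and a positive left eigenfunctional $\pi_a$ with $\pi_a(f_a)=1$, such that
\[
\|g(a)^{-n}\cL_a^n-f_a\pi_a\|\le C\theta_0^n .
\]
Here $C$ and $\theta_0<1$ depend only on $K$.

Let $\theta_1=(1+\theta_0)/2$. The resolvent of $\cL_a/g(a)$ is bounded by $C$ on $\{|z|\ge\theta_1,\ |z-1|\ge(1-\theta_1)/2\}$. By a Neumann series, the same holds for $\cL_\lambda/g(a)$ when $\re\lambda\ge0$ and $|\lambda-a|$ is below a small constant. Integrating the resolvent around $z=1$ defines a rank-one projection $\Pi_\lambda$ and the dominant eigenvalue $g(\lambda)$ of $\cL_\lambda$. Both are analytic, and differentiating the resolvent bounds their first two derivatives by $C$. Integrating over $|z|=\theta_1$ gives
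\[
\|\cL_\lambda^n-g(\lambda)^n\Pi_\lambda\|\le C\theta^n|g(\lambda)|^n,\qquad\theta=\frac{2\theta_1}{1+\theta_1}.
\]
This proves Eq.~\eqref{eq:spec} with $B=g^{-1}\rho_1(e^{-\lambda\tau}\Pi_\lambda1)$, and shows that $|B|,|B'|\le C$.

On the real axis, $\pi_a(1)\ge K^{-2}$. Hence $B(a)\ge K^{-2}\rho_1(e^{-a\tau})\ge c$, and
\[
-g'(a)=-\pi_a(\cL_a'f_a)\ge K^{-3}\rho(\tau e^{-a\tau})\ge c .
\]
The last step uses $\rho\{1/(4K)\le\tau\le2\sqrt K\}\ge1/2$. The derivative bounds extend these lower bounds to $R$ when $\eta$ is small.
\end{proof}

Since $\ln g(0+)=0$, $|(\ln g)''|\le C$ and $(\ln g)'\le-c$ on the real axis, all small $\lambda>0$ satisfy
\begin{equation}\label{eq:double}
g(2\lambda)\le g(\lambda)^2e^{C\lambda^2},\qquad g(2\lambda+C\lambda^2)\le g(\lambda)^2 .
\end{equation}

We also need a bound on characteristic functions. If $\tau>0$ has density and second moment at most $K$, then
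\begin{equation}\label{eq:cf}
|\E e^{-iu\tau}|\le e^{-c\min(u^2,1)} .
\end{equation}
To see this, fix $u\ne0$ and a phase $\varphi$. The points $\tau\in[0,2\sqrt K]$ for which $u\tau-\varphi$ is within $\delta\min(|u|,1)$ of $2\pi\mathbb Z$ form a set of length at most $C\delta$. For a small fixed $\delta$, it follows that $\cos(u\tau-\varphi)\le1-c\min(u^2,1)$ with probability at least $1/2$. Taking expectations and maximizing over $\varphi$ proves Eq.~\eqref{eq:cf}.

\section{Derivation of the generating function for the FTE}\label{app:fte}

\begin{lemma}\label{lem:fte}
There is $\lambda_*>0$ such that, uniformly over $\mathcal P_K$, $0<\lambda\le\lambda_*$ and $t\ge1$,
\begin{equation}\label{eq:fte}
\E[g(\lambda)^{-N_t}]=D(\lambda)e^{\lambda t}+O(e^{\lambda t/2}),\qquad
D=B\cdot\frac{g}{-g'}\cdot\frac{1-g}{\lambda}.
\end{equation}
The function $D$ has an analytic logarithm on $R$ that is real on the real axis and bounded by $C$.
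\end{lemma}

\begin{proof}
Let $s=1/g(\lambda)=1+O(\lambda)$. We have
\begin{equation}\label{eq:inv}
\E s^{N_t}=1+(1-g(\lambda))\sum_{j\ge1}s^jP(T_j\le t),\qquad
P(T_j\le t)=\frac1{2\pi i}\int_{\re\zeta=2\lambda}e^{\zeta t}Z_j(\zeta)\frac{d\zeta}\zeta .
\end{equation}
The series $U(\zeta)=\sum_{j\ge1}s^jZ_j(\zeta)$ converges uniformly near this line, since $sg(2\lambda)<1$. We continue it to $\zeta=a+iu$ with $\lambda/2\le a\le2\lambda$.

First let $|u|\ge\eta/2$. Split $h$ into $\rho/K$ and a positive remainder of mass $1-1/K$. Expanding $\cL_\zeta^2$ gives
\[
\|\cL_\zeta^2\|\le1-K^{-2}+K^{-2}|\rho(e^{-\zeta\tau})| .
\]
By Eq.~\eqref{eq:cf}, $|\rho(e^{-\zeta\tau})|\le1-c+a\sqrt K$. For small $\lambda_*$, therefore, $|Z_j(\zeta)|\le Ce^{-cj}$ and $U$ is bounded. The density of $T_j$ is at most $K^2$, so Plancherel's theorem gives $\int|Z_j(a+iu)|^2du\le2\pi K^2$. The $L^4$ norm of $Z_j$ on $|u|\ge\eta/2$ is thus at most $Ce^{-cj/2}$. For small $\lambda_*$, H\"older's inequality yields
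\begin{equation}\label{eq:high}
\sum_{j\ge1}s^j\int_{|u|\ge\eta/2}\frac{|Z_j(a+iu)|}{|u|}\,du\le C .
\end{equation}

Now let $|u|<\eta$. Taking $\lambda_*$ so small that $s\theta\le(1+\theta)/2$, Eq.~\eqref{eq:spec} gives the continuation
\[
U(\zeta)=\frac{g(\zeta)B(\zeta)}{g(\lambda)-g(\zeta)}+(\text{an analytic function bounded by $C$}).
\]
Because $\re(-g')\ge c$ on the convex set $R$, we have $|g(\lambda)-g(\zeta)|\ge c|\zeta-\lambda|$. The only pole is therefore at $\zeta=\lambda$, and its residue is $-Bg/g'$.

Equation~\eqref{eq:high} allows us to sum under the integral in Eq.~\eqref{eq:inv}. Since $U(\zeta)/\zeta\to0$ as $|u|\to\infty$, we can move the contour to $a=\lambda/2$. The pole contributes $D(\lambda)e^{\lambda t}$. The remaining integral contributes at most
\[
C(1-g(\lambda))\,e^{\lambda t/2}\Big(1+\int\frac{du}{u^2+\lambda^2/4}\Big)\le Ce^{\lambda t/2}.
\]

Finally, each of $B$, $g$, $-g'$ and $(1-g)/\lambda=-\int_0^1g'(v\lambda)\,dv$ is bounded on $R$ and has real part at least $c$. Their principal logarithms define $\ln D$.
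\end{proof}

Combining Eqs.~\eqref{eq:double} and \eqref{eq:fte} gives, for small $\lambda>0$,
\begin{equation}\label{eq:second}
\E[g(\lambda)^{-2N_t}]\le Ce^{2\lambda t+Ct\lambda^2}.
\end{equation}

\section{Derivation of the error in the high-temperature phase}\label{app:small}

We prove Lemma~\ref{lem:small}. In each case we find a sample average $Y$ such that $|\hat g-g_\ell|\le C|Y-1|$ and $\E[(Y-1)^2]^{1/2}$ obeys the bound in Eq.~\eqref{eq:noise}. Both $\hat g$ and $g_\ell$ lie in $[0,1]$, so the first inequality needs to be checked only when $|Y-1|\le1/2$.

\subsection{Fixed divisions}

For large $n$, Lemma~\ref{lem:spec} shows that $Z_n/g^n$ is bounded on $R$ and has real part at least $c$. Define $g_n=g\cdot(Z_n/g^n)^{1/n}$ with the principal root. Then $|g_n|=|Z_n|^{1/n}\le1$ and $|g_n-g|\le C/n$. For independent generation times, $g_n=g$.

Let $Y=\langle e^{-\lambda T_n}\rangle_M/Z_n(\lambda)$. Then $|\hat g-g_n|\le|Y^{1/n}-1|\le|Y-1|$. Also $\E Y=1$, and Eq.~\eqref{eq:double} gives
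\[
\operatorname{var}Y\le\frac{Z_n(2\lambda)}{MZ_n(\lambda)^2}\le\frac CMe^{Cn\lambda^2}.
\]

\subsection{Fixed time}

Let $|\ln D|\le C_0$ on $R$. For large $t$ and $\lambda\in R_t$, the disc $|\zeta-\lambda|\le2C_0/t$ lies in $R$. By Rouch\'e's theorem, the equation
\[
\zeta+t^{-1}\ln D(\zeta)=\lambda
\]
has exactly one root $\zeta(\lambda)$ in this disc, and that root is simple. Hence $\zeta(\lambda)$ is analytic, and it is real for real $\lambda$. Define $g_t(\lambda)=g(\zeta(\lambda))$. Then $|g_t|\le1$ and $|g_t-g|\le C/t$.

Let $Y=e^{-\lambda t}\langle g_t(\lambda)^{-N_t}\rangle_M$. Equations~\eqref{eq:fte} and \eqref{eq:second}, applied at $\zeta(\lambda)$, give
\[
\E Y=1+O(e^{-\lambda t/2}),\qquad\operatorname{var}Y\le CM^{-1}e^{Ct\lambda^2}.
\]
Suppose that $|Y-1|\le1/2$. Since $\lambda t\ge\sqrt t$ is large, some count is nonzero. The function $\Psi(z)=\ln\langle e^{zN_t}\rangle_M$ is increasing and convex with $\Psi(0)=0$, so $\Psi(z)/z$ is nondecreasing. At $z=-\ln g_t$ and $\hat z=-\ln\hat g$, $\Psi$ takes the values $\lambda t+\ln Y$ and $\lambda t$. Therefore $\hat z/z$ lies between $1$ and $\lambda t/(\lambda t+\ln Y)$. Since $z\le C$, we obtain $|\hat g-g_t|\le|\hat z-z|\le C|Y-1|$.

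\subsection{Fixed time with independent generations}

Let $H(\lambda)=\E\sum_{j=1}^{N_t}g(\lambda)^{-j}/j$ and $J(y)=\int_1^ye^v\,dv/v$. Differentiate $H$ and use Eq.~\eqref{eq:fte} with $B=1$. The unknown prefactor cancels:
\[
H'(\lambda)=\frac{-g'}{g}\cdot\frac{\E[g^{-N_t}]-1}{1-g}=\frac{e^{\lambda t}+O(e^{\lambda t/2})}{\lambda}.
\]
We also have the pointwise bound
\begin{equation}\label{eq:geom}
\sum_{j=1}^{N_t}\frac{g^{-j}}j\le\frac{g^{-N_t}}{1-g}\le\frac C\lambda\,g^{-N_t},
\end{equation}
which gives $H(1/t)\le Ct$. Integrating $H'$ from $1/t$, we find for $t^{-1/2}\le\lambda\le\lambda_1$ that
\begin{equation}
H(\lambda)=J(\lambda t)+O(e^{\lambda t/2}).
\end{equation}

Let $Y=\langle\sum_{j=1}^{N_t}g(\lambda)^{-j}/j\rangle_M/J(\lambda t)$. Since $J(y)\ge e^{y-1}/y$ for $y\ge2$, the last display and Eqs.~\eqref{eq:second} and \eqref{eq:geom} give
\[
|\E Y-1|\le Cte^{-\lambda t/2},\qquad\operatorname{var}Y\le CM^{-1}t^2e^{Ct\lambda^2}.
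\]
If $|Y-1|\le1/2$, some count is nonzero, and $z\mapsto\ln\langle\sum_{j=1}^{N_t}e^{jz}/j\rangle_M$ has slope at least one. Hence $|\hat g-g|\le|\ln Y|\le2|Y-1|$. This completes the proof of Lemma~\ref{lem:small}.

\section{Distance between lineage histograms}\label{app:tv}

We prove Lemma~\ref{lem:tv}. Choose $r_0\le1$ so that $\int e^{-r_0\tau}p_0\ge3/4$. The densities $p_\pm=p_r\pm\nu$ satisfy $p_\pm\le2e^{-r\tau}p_0$, so they belong to $\mathcal N(p_0)$. Let $g_\pm$ be their Laplace transforms and $\Lambda_\pm$ their growth rates. Let $\Delta$ denote the expression in parentheses in Eq.~\eqref{eq:tv}.

On the imaginary axis, $|g_+^j-g_-^j|\le2j|\tilde\nu|\max_\pm|g_\pm|^{j-1}$ and $|\tilde\nu|\le1$. Two factors of $\max_\pm|g_\pm|$ have a bounded integral by Plancherel's theorem, and Eq.~\eqref{eq:cf} controls the others. For $j$ between two fixed positive multiples of $\ell$, Fourier inversion therefore bounds the difference between the two densities of $T_j$:
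\begin{equation}\label{eq:dens}
\|p_+^{*j}-p_-^{*j}\|_\infty\le C\ell\Delta .
\end{equation}
Let $\bar\tau$ be the mean of $p_0$. Then $\E_\pm e^{r\tau}\le1+2\int(1-e^{-r\tau})p_0\le1+2r\bar\tau$, and so
\begin{equation}\label{eq:tail}
P_\pm(T_j>y)\le e^{-r(y-2j\bar\tau)} .
\end{equation}

In the FDE, use Eq.~\eqref{eq:dens} on $[0,3n\bar\tau]$ and Eq.~\eqref{eq:tail} beyond it. Since $r\ge r^2$, the two laws of $T_n$ differ by at most $C\ell^2\Delta$ in total variation.

In the FTE, let $j_0=\lfloor t/(4\bar\tau)\rfloor$ and $j_1=\lceil(\Lambda_{\max}+1)t/\ln2\rceil$. Equation~\eqref{eq:tail} gives $P_\pm(N_t<j_0)\le e^{-rt/2}$. Markov's inequality gives $P_\pm(N_t\ge j_1)\le e^{\Lambda_{\max}t}2^{-j_1}\le e^{-t}$. For $j_0\le j\le j_1$, the two values of $P_\pm(N_t\ge j)=P_\pm(T_j\le t)$ differ by at most $C\ell^2\Delta$. The two laws of $N_t$ thus differ by at most $C\ell^3\Delta$ in total variation.

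Under Eq.~\eqref{eq:tv}, the two laws of the whole sample differ by at most $1/2$. Any estimator then errs by at least $|\Lambda_+-\Lambda_-|/2$ with probability at least $1/4$ under one of the models. Finally, $g_+(\Lambda_+)=g_-(\Lambda_-)=1/2$ implies
\[
2|\tilde\nu(\Lambda_-)|=|g_+(\Lambda_-)-g_+(\Lambda_+)|\le2\bar\tau\,|\Lambda_+-\Lambda_-|,
\]
which proves the lemma.

\section{Generation times determined by their moments}\label{app:mom}

We prove Theorem~\ref{thm:tails}(b).

\emph{Sufficiency.} Suppose that $\ln M/\ln\ell\to\infty$. Let $r=\ell^{-1/2}$, and take $\hat g$ from Eq.~\eqref{eq:ga} or \eqref{eq:gc}. For fixed $j$, estimate $\mu_j=\E\tau^j$ by
\[
\hat\mu_j=r^{-j}\sum_{i=0}^j(-1)^i\binom ji\hat g((i+1)r).
\]
With $g$ in place of $\hat g$, this equals $r^{-j}\E[e^{-r\tau}(1-e^{-r\tau})^j]=\mu_j+O(r)$, uniformly on $\mathcal N(p_0)$. By Lemma~\ref{lem:small}, the remaining error is $O(\ell^{1+j/2}(M^{-1/2}+e^{-\sqrt\ell/2}))$, which tends to zero. Every moment is thus estimated consistently, uniformly on the class.

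If $p,p'\in\mathcal N(p_0)$ have the same moments, then $p_0+(p'-p)/2$ is a probability density with the moments of $p_0$. Hence $p=p'$. The ratios $p/p_0$ form a weak-$*$ compact subset of $L^\infty(p_0)$. The moments and the Laplace transform are continuous on this set, and hence so is $\Lambda$. By compactness, for each $\epsilon>0$ there are $m$ and $\delta>0$ such that agreement of the first $m$ moments to within $\delta$ forces agreement of the growth rates to within $\epsilon$.

Choose a finite set of models whose first $m$ moments form a $\delta/4$-net for the class in the maximum norm. Report the growth rate of the model whose moments are nearest to $(\hat\mu_1,\dots,\hat\mu_m)$. The error is at most $\epsilon$ whenever each $\hat\mu_j$ is within $\delta/4$ of $\mu_j$, and it is always bounded. Thus $\limsup\varepsilon^*\le\epsilon$ for every $\epsilon>0$.

\emph{Necessity.} Suppose that $M\le\ell^m$ along a subsequence, for some integer $m$. Let $k=3m+10$. Let $q$ be the restriction of $p_0$ to a bounded interval of positive mass, and let $P_k$ be the monic orthogonal polynomial of degree $k$ for $q$. Set $\nu=\delta P_kq$, with $\delta$ so small that $|\nu|\le p_r/2$ for all $r\le1$.

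The moments of $\nu$ of order below $k$ vanish, so $|\tilde\nu(iu)|=O(|u|^k)$. On the other hand, $\tilde\nu(\lambda)\ne0$ for every $\lambda>0$. Indeed, by orthogonality we may subtract from $e^{-\lambda\tau}$ its interpolating polynomial at the $k$ zeros of $P_k$. The remainder is $(-1)^kP_k(\tau)$ times a positive function, so its integral against $\nu$ is nonzero.

With $r=\ell^{-1/3}$, the left side of Eq.~\eqref{eq:tv} is $O(\ell^{-m-1/3})$. Lemma~\ref{lem:tv} then bounds $\varepsilon^*$ away from zero along the subsequence.

\section{Connection to other work}\label{app:other}

\subsection{Exponential averages and grouped data}

The convergence of empirical exponential averages is analyzed in Refs.~\cite{benarous,rohwer}. Lemma~\ref{lem:small} works inside the range where those averages converge. The REM analysis of Jarzynski's estimator appears in Refs.~\cite{palassini,suarez}, and Ref.~\cite{palassini} corrects its bias by assuming a compressed exponential tail. Equation~\eqref{eq:est} needs no parametric form, and relies on the analyticity of $g$.

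For independent generation times, the FDE is an instance of estimation from grouped data \cite{duvalkappus}. Duval \cite{duval} showed that a compound Poisson process cannot be estimated consistently when its sampling interval grows sufficiently fast. The necessity part of Theorem~\ref{thm:tails}(b) is a result of the same kind.

\subsection{Population recovery}

In noisy population recovery, one estimates the probability of a binary string of length $d$ from samples with randomly flipped bits. For a fixed noise level, accuracy $\delta$ costs $\exp[\Theta(d^{1/3}\ln^{2/3}(1/\delta))]$ samples, unless $\delta$ is exponentially small in $d$ \cite{psw,dos}. Equation~\eqref{eq:iid} has the same form, and our use of bounded analytic functions follows the approach of those papers.

That problem is linear, and its noise is known. Here the noise is the sum of the other generation times, so it has the unknown law itself and may be correlated through hidden phenotypes. In the FTE, only a first-passage count is observed. The dependence on the tail in Theorem~\ref{thm:tails} does not arise in those results.

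\subsection{Classical tools}

Lemma~\ref{lem:interp} is a form of the classical optimal recovery formula based on Blaschke products \cite{osipenko}. Extrapolating a free energy through a region without zeros is the idea of Barvinok's method \cite{barvinok}. Lemma~\ref{lem:spec} is the standard spectral method for Markov chains \cite{hennion}. The sum in Eq.~\eqref{eq:gc} is a weighted harmonic renewal measure \cite{greenwood}. Oscillating perturbations that moments cannot detect go back to Stieltjes and, for the lognormal, to Stieltjes and Heyde \cite{heyde,lin}. The construction of $\Xi$ is Ingham's \cite{ingham}, and Appendix~\ref{app:tv} ends with Le Cam's two-point argument.

\end{document}
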